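\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\ssab}{\sigma^2_{AB}}
\newcommand{\sse}{\sigma^2_E}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{define}[thm]{Definition}

\title{Separating interaction from error without replication\\
in large unbalanced crossed random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a two-way table has at most one observation per cell, the row by column interaction is ordinarily pooled with the error. We determine exactly which observation patterns allow the two to be told apart, assuming only independently sampled rows and columns and a finite fourth moment. A test of additivity that is consistent against every interaction exists if and only if, for each $p>0$, a random fraction $p$ of the rows and columns still contains a cycle of observed cells with probability tending to one. Our test is a moment calculation that takes polynomial time.

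More is possible when the average numbers of observations per row and per column diverge, however slowly and in whatever pattern. Then the interaction and error variances can be estimated consistently at almost linear cost. The joint distribution of every finite subtable can also be estimated, even if no $2\times2$ subtable is ever observed.
\end{abstract}

\section{Introduction}

Ratings and purchases are commonly recorded in a table with a row for each person and a column for each item. Nearly all cells are empty and none is filled twice. Gao and Owen (2016) fit the additive model $Y_{ij}=\mu+a_i+b_j+e_{ij}$ to such tables by the method of moments, at linear cost and for an arbitrary pattern of observed cells. On each of their three real data sets, some estimated kurtosis came out at $-2$, the smallest possible value. They offered non-additivity as one explanation.

It matters whether that explanation is right. An additive model ranks the items in the same order for everybody. Whatever personalization can gain lies in the interaction, and an additive analysis counts it as error. The textbook remedy is to replicate cells, which is seldom possible here. We ask when the unreplicated data suffice, and we do not assume any form for the interaction.

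\begin{model}\label{mod}
General two-factor crossed random effects:
$$
Y_{ij}=f(\alpha_i,\beta_j,\varepsilon_{ij}),\quad i,j\in\mathbb N,\qquad
L^4\equiv\e(Y_{ij}^4)<\infty,
$$
where $f$ is unknown and all $\alpha_i$, $\beta_j$, $\varepsilon_{ij}$ are independent $U(0,1)$ variables.
\end{model}

By Aldous (1981) and Hoover (1979), this form covers every array with exchangeable rows and exchangeable columns in which subtables sharing no row or column are independent. The analysis of variance decomposition of the cell mean is
\begin{equation}\label{eq:anova}
m(\alpha_i,\beta_j)\equiv\e(Y_{ij}\mid\alpha_i,\beta_j)=\mu+a(\alpha_i)+b(\beta_j)+g(\alpha_i,\beta_j),
\end{equation}
where $a$ and $b$ integrate to zero and $g$ integrates to zero in each argument. Their variances are $\sigma_A^2$, $\sigma_B^2$ and $\ssab$. The pure error $Y_{ij}-m(\alpha_i,\beta_j)$ has variance $\sse$, and it may be heteroscedastic. An additive analysis estimates only the sum $\ssab+\sse$. We observe $N$ cells, lying in $R$ rows and $C$ columns, in a nonrandom pattern $Z$.

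Our first task is to decide for which sequences of patterns the hypothesis $\ssab=0$ can be tested consistently. Counting residual degrees of freedom gives the wrong answer, and so does counting complete $2\times2$ subtables. Theorem~\ref{thm:main} gives the right one. Keep each row and each column independently with probability $p$. A consistent test exists if and only if, for every $p>0$, the surviving cells contain a cycle with probability tending to one. Necessity is easy. Sufficiency rests on a structure theorem for the cycles of an arbitrary bipartite graph, which is the main step of the paper.

Our second task is estimation. Here we assume $(R+C)/N\to0$, which is one of the conditions of Gao and Owen (2016), and nothing else about $Z$. We estimate $\ssab$ and $\sse$ consistently in time $O(N)+(R+C)^{1+o(1)}$. We also show that all finite dimensional distributions of the array can be estimated.

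Section~\ref{sec:hide} shows how a pattern can hide an interaction. Section~\ref{sec:notation} sets up notation. Section~\ref{sec:test} develops the test and the characterization, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:conc} describes what remains open. The longer proofs are in the appendix, Section~\ref{sec:app}. We end this section with related work.

Tukey (1949) and Johnson and Graybill (1972) test for multiplicative interactions in complete tables. The preprint arXiv:2510.22884 estimates the parameter of Tukey's model on sparse patterns that have a growing number of edge-disjoint cycles of length four. Lyu, Sisson and Welsh (2024) estimate an interaction variance from replicated cells. Menzel (2021) uses~\eqref{eq:anova} and the singular values of $g$ to study the bootstrap.

Statistics built on cycles are well established. See Bickel, Chen and Levina (2011), Mossel, Neeman and Sly (2015), Kong and Valiant (2017), Jin, Ke and Luo (2021) and G\"obel, Pappik and Schiller (2026). In those papers the cycles come from a complete or a random pattern. On general graphs, Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020) bound information from above by percolation probabilities. Our necessity proof is an elementary instance of that idea, and our sufficiency proof is a converse for the present problem. The structure theorem is a packing and covering statement in the spirit of Erd\H os and P\'osa (1965). The general theorem of Park and Pham (2024) also relates percolation thresholds to counting, but it loses the logarithm of the longest cycle length, which an exact characterization cannot afford.

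For estimation, Borgs et al.\ (2021) recover a general kernel from a sparse random graph, and Chatterjee (2020) characterizes the fixed patterns from which a low rank matrix can be completed. The max-norm bounds of Srebro and Shraibman (2005) hold for any sampling distribution. They offer another route to a consistent estimate of $\sse$, by semidefinite programming. We know of no earlier result that recovers the joint distribution of the array from an arbitrary sparse pattern.

\section{Patterns that hide an interaction}\label{sec:hide}

We regard $Z$ as a bipartite graph. Its vertices are the rows and columns, and its edges are the observed cells. Paths and cycles do not repeat vertices, and their length is their number of edges. A cycle of length $4$ is a complete $2\times2$ subtable.

\begin{define}
Keep each vertex of $Z$ independently with probability $p$, and let $\cyc(p)$ be the probability that the kept vertices span a cycle. The \emph{cycle threshold} $p_*$ is the solution of $\cyc(p_*)=1/2$. If $Z$ has no cycle, then $p_*=1$.
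\end{define}

The union of $t$ independent samples at rate $p$ is a sample at rate at most $tp$. Therefore, as in Bollob\'as and Thomason (1987),
\begin{equation}\label{eq:bt}
1-\cyc(tp)\le(1-\cyc(p))^t\quad\text{for integers $t\ge1$ with $tp\le1$.}
\end{equation}
Along a sequence of patterns, it follows that $p_*\to0$ if and only if $\cyc(p)\to1$ for every $p>0$.

\begin{thm}\label{thm:lower}
Fix a Gaussian additive model with error variance $\sigma^2>0$, and fix $p\in(0,1]$. There is an instance of Model~\ref{mod} with the same distribution of a single $Y_{ij}$, and with a rank one interaction having $\sigma_{AB}=\sigma p\sqrt{2/\pi}$, such that on every pattern the two distributions of the data are within total variation distance $\cyc(p)$. If $p\le p_*/t$ for an integer $t\ge1$, then $\cyc(p)\le1/t$.
\end{thm}
\begin{proof}
Write the Gaussian errors as $\sigma z_{ij}$. Let $u_i$ and $v_j$ be new independent variables that equal $\pm1$ with probability $p/2$ each and are $0$ otherwise. Whenever $u_iv_j\ne0$, replace $z_{ij}$ by $u_iv_j|z_{ij}|$. The resulting interaction is $\sigma\sqrt{2/\pi}\,u_iv_j$.

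Condition on the set of vertices with nonzero labels. If that set spans a forest, then the signs $u_iv_j$ on its edges are independent and uniform, so the data have exactly their original distribution. This fails with probability $\cyc(p)$. Finally, \eqref{eq:bt} gives $\cyc(p_*/t)\le1-2^{-1/t}\le1/t$.
\end{proof}

For each $d\ge3$ there are arbitrarily large patterns with $d$ observations in every row and column and no cycle shorter than a constant times $\log(R+C)$ (Erd\H os and Sachs, 1963). They have at most $(R+C)d^\ell$ cycles of length $\ell$, and for the lengths that occur this is at most $K^\ell$ for a constant $K$. Thus $p_*$ stays away from zero. No test is consistent on these patterns, although their residual degrees of freedom are proportional to $N$. No test is consistent on complete tables with a fixed number of rows either, although they have many $2\times2$ subtables.

\section{Further notation and assumptions}\label{sec:notation}

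Let $M$ and $G$ be the integral operators on $L^2(0,1)$ with kernels $m$ and $g$, and let $\Pi$ project onto the constants. Then $G=(I-\Pi)M(I-\Pi)$. The singular values of $G$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\ssab=\sum_l\lambda_l^2$. We write $\lambda=\lambda_1$, and note that $\lambda\le L$. Additivity means $\lambda=0$.

For a row $u$ put $m_u=b+g(\alpha_u,\cdot)$, and for a column $u$ put $m_u=a+g(\cdot,\beta_u)$. These are the centered sections of $m$, so $\e\|m_u\|^4\le L^4$. We write $G_k$ for an alternating product of $k$ factors $G$ and $G^*$, with the first factor dictated by the context and $G_0=I$.

The patterns of interest may have only long cycles. The signal on a cycle of length $k$ can be as small as $\lambda^k$, so we need exponentially many such cycles, overlapping in a controlled way.

\begin{define}
Let $K\ge2$ be an integer. A \emph{$K$-bundle} of length $k$ is a family of $K^k$ \emph{strands}, of one of three kinds:
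\begin{enumerate}
\item[(0)] vertex-disjoint cycles of length $k$;
\item[(1)] cycles of length $k$ through one common vertex, otherwise disjoint;
\item[(2)] paths of length $k\ge2$ between two common endpoints, otherwise disjoint.
\end{enumerate}
The zero, one or two common vertices are the \emph{hubs} of the bundle.
\end{define}

Limits are taken along a sequence of patterns with $f$ held fixed, unless we say that they are uniform in $f$. A sequence of tests is \emph{consistent} if its rejection probability tends to $0$ for every $f$ with $\ssab=0$ and to $1$ for every $f$ with $\ssab>0$. Arithmetic operations and table lookups have unit cost.

\section{Moment tests for interaction}\label{sec:test}

\subsection{A statistic for one bundle}

The product of the observations along a strand reflects the main effects as well as the interaction. Estimated main effects would be too noisy to subtract, because a row may have only two observations. We remove them exactly by splicing strands together.

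Take a block of $k$ strands from a bundle of length $k$. Number the positions along each strand $0,1,\dots,k$. Start from the same hub on every strand, or from a row if there is no hub. On a cycle, positions $0$ and $k$ are the same vertex. Cutting at the hubs and at a set $J$ of other positions breaks a strand into at most $k$ arcs. Let $W_J$ be the product of the observations on the first arc of the first strand, the second arc of the second strand, and so on. In particular $W_\emptyset$ is the product along the first strand. Define
\begin{equation}\label{eq:T}
T=\begin{cases}
\displaystyle\sum_{J\subseteq\{1,\dots,k-1\}}(-1)^{|J|}\,W_J,&\text{with hubs},\\[3ex]
\displaystyle\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}(1-|J|)\,W_J,&\text{without hubs}.
\end{cases}
\end{equation}
The factor $1-|J|$ removes the terms with a single cut, in which the two ends of the arc would not be independent. Let $\bar T$ be the average of $T$ over $\lfloor K^k/k\rfloor$ disjoint blocks. Let $\theta$ be its conditional mean given the latent variables of the hubs.

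\begin{lemma}\label{lem:T}
Under Model~\ref{mod}, $\e((\bar T-\theta)^2)\le(32L^2/K)^k$. If the strands run from hub $u$ to hub $v$, where $u=v$ is allowed, then
\begin{equation}\label{eq:hub}
\theta=\langle m_u,G_{k-2}\,m_v\rangle.
\end{equation}
If there is no hub, then
\begin{equation}\label{eq:nohub}
\theta=\sum_l\lambda_l^k+\frac k2\bigl\langle a,(GG^*)^{k/2-1}a\bigr\rangle+\frac k2\bigl\langle b,(G^*G)^{k/2-1}b\bigr\rangle\ge\lambda^k.
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{pf:T}.
\end{proof}

Under additivity, $\theta=0$ whenever $k\ge3$. For $k=2$ it equals $\sigma_B^2$ if the hubs are rows and $\sigma_A^2$ if they are columns.

\subsection{Finding bundles}

One bundle without hubs is enough for a test. A bundle with hubs may be unlucky in the latent variables of those hubs, so we need many of them. The next theorem says that only a shortage of cycles can prevent us from finding what we need.

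\begin{thm}\label{thm:structure}
Given any pattern $Z$ and any integer $K\ge2$, a search taking time polynomial in $N$ returns one of the following:
\begin{enumerate}
\item[(a)] a $K$-bundle without hubs;
\item[(b)] $K$ different $K$-bundles with hubs, no two of which have a hub in common;
\item[(c)] a set of at most $2K$ vertices whose deletion leaves at most $K^{285\ell}$ cycles of length $\ell$, for every $\ell$.
\end{enumerate}
In case (c), $p_*>K^{-300}$.
\end{thm}
\begin{proof}
See Section~\ref{pf:structure}.
\end{proof}

The bundles in (b) may have different lengths, and strands from different bundles may overlap. The essential feature of (c) is that the exponent is linear in $\ell$. A direct induction on the length gives an exponent of order $\ell^2$, which would say nothing about $p_*$.

\subsection{Algorithm summary}\label{sec:alg}

Choose $K\ge4$ and run the search, which uses only $Z$. In case (c), do not reject. Otherwise compute $\bar T$ for each bundle returned. Reject additivity if either
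\begin{itemize}
\item some bundle of length $k\ge3$ has $|\bar T|>K^{-k/8}$, or
\item two bundles of length $2$, both with row hubs or both with column hubs, have values of $\bar T$ that differ by more than $2K^{-1/4}$.
\end{itemize}
The sum~\eqref{eq:T} has at most $2^k\le N$ terms, so the whole test takes polynomial time.

\begin{thm}\label{thm:power}
Suppose that the search ends in case (a) or (b). If $\lambda=0$, then the test rejects with probability at most $1024L^4K^{-1/2}$. If $\lambda\ge2K^{-1/8}$, then it fails to reject with probability at most
$$1024L^4K^{-1/2}+\exp\bigl(-K(\lambda/L)^8/64\bigr).$$
\end{thm}
\begin{proof}
See Section~\ref{pf:power}.
\end{proof}

\subsection{The testable patterns}

\begin{thm}\label{thm:main}
For any sequence of observation patterns, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a consistent test of $\ssab=0$ under Model~\ref{mod}.
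\item[(ii)] $p_*\to0$.
\item[(iii)] For every $K$, all patterns far enough along the sequence have this property: whichever $K$ or fewer vertices are deleted, more than $K^\ell$ cycles of some length $\ell$ remain.
\end{enumerate}
When these hold, the test of Section~\ref{sec:alg} is consistent, if it is run with the largest $K\le N$ for which the search ends in case (a) or (b).
\end{thm}
\begin{proof}
If (ii) fails, then $p_*\ge p_0>0$ along a subsequence. Theorem~\ref{thm:lower} with $p=p_0/t$ gives a fixed null and a fixed alternative whose rejection probabilities differ by at most $1/t$ along that subsequence, for any tests. So (i) implies (ii).

If (iii) fails for some $K$, then $\cyc(p)\le Kp+\sum_{\ell\ge4}(Kp)^\ell$ along a subsequence. This is below $1/2$ at $p=1/(4K)$. So (ii) implies (iii).

If (iii) holds, apply it with $K^{285}$ in place of $K$. For each fixed $K$, case (c) is then eventually impossible. The value of $K$ used by the test therefore tends to infinity, and Theorem~\ref{thm:power} gives (i).
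\end{proof}

The proof shows a dichotomy. Either one test detects every interaction, or for each $\delta>0$ there is a fixed interaction against which, along a subsequence, no test has power exceeding its level by more than $\delta$.

There is also a version for a single pattern. Among the $f$ with $L\le1$, consider testing $\lambda=0$ against $\lambda\ge\lambda_0$. Let $\lambda_*$ be the infimum of those $\lambda_0$ for which some test has both error probabilities at most $1/4$, uniformly in $f$.

\begin{cor}\label{cor}
There is an absolute constant $c$ such that every pattern satisfies
$p_*/5\le\lambda_*\le c\,p_*^{1/2400}$.
\end{cor}
\begin{proof}
For the lower bound use Theorem~\ref{thm:lower} with no mean or main effects, $\sigma=3^{-1/4}$ and $p=p_*/3$. For the upper bound we may assume that $p_*$ is small, because $\lambda_*\le1$. Then $K=\lfloor p_*^{-1/300}\rfloor$ excludes case (c), and Theorem~\ref{thm:power} gives $\lambda_*=O(K^{-1/8})$.
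\end{proof}

Row and column counts do not decide testability. Disjoint $3\times3$ blocks are testable, while Section~\ref{sec:hide} gave untestable patterns with exactly the same counts. For another example, let each column be observed in two rows, with every pair of rows used once. This pattern has no $2\times2$ subtable and only two observations per column. It is testable as $R\to\infty$, because it has $\lfloor R/3\rfloor$ disjoint cycles of length $6$.

\section{Estimation}\label{sec:est}

We now suppose that $(R+C)/N\to0$. The regular patterns of Section~\ref{sec:hide} show that no fixed lower bound on $N/(R+C)$ could replace this assumption.

\subsection{Variance components and the joint distribution}

\begin{thm}\label{thm:var}
Let the data follow Model~\ref{mod} on any sequence of patterns with $(R+C)/N\to0$. Then $\sigma_A^2$, $\sigma_B^2$, $\ssab$ and $\sse$ have consistent estimates that can be computed in two passes over the data, in time $O(N)+(R+C)^{1+o(1)}$ and space $O((R+C)\log(R+C))$.
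\end{thm}
\begin{proof}
See Section~\ref{pf:var}.
\end{proof}

\begin{thm}\label{thm:law}
Take any sequence of patterns with $(R+C)/N\to0$. Let $F$ be a fixed finite set of cells, observed or not, and for each $e\in F$ let $\phi_e:\mathbb R\to[-1,1]$ be measurable. Then
$$\Phi=\e\Bigl(\prod_{e\in F}\phi_e(Y_e)\Bigr)$$
has estimates $\hat\Phi$ with $\sup_f\Pr(|\hat\Phi-\Phi|>\epsilon)\to0$ for every $\epsilon>0$.
\end{thm}
\begin{proof}
See Section~\ref{pf:law}.
\end{proof}

The quantities $\Phi$ determine the distribution of the infinite array. So any two instances of Model~\ref{mod} that differ on complete tables can be told apart on every such sequence of patterns. We make no claim about the cost of computing $\hat\Phi$.

\subsection{Replacing a cell by long paths}

The pattern may contain no copy of $F$. We imitate each edge of $F$ by long paths. A path raises the relevant operator to a high power, but a linear combination of paths with consecutive lengths can nearly undo that power. The coefficients are exponentially large in the length, and we pay for them with exponentially many disjoint copies.

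\begin{define}
Let $F$ be a finite bipartite graph of rows and columns, or a single row with a loop. An \emph{$r$-wired copy} of $F$ in $Z$ places the vertices of $F$ at distinct vertices of $Z$, rows at rows and columns at columns. For each edge $e$ it has $r$ paths between the ends of $e$, of lengths $\ell_e,\ell_e+2,\dots,\ell_e+2r-2$. For a loop these are cycles. Their interiors avoid the vertices of $F$ and the paths belonging to other edges. The \emph{type} of the copy is the vector $(\ell_e)$.
\end{define}

\begin{lemma}\label{lem:wire}
Given $F$, $r$, $K$ and $\gamma>0$, there is an integer $d$ with the following property. Every bipartite graph with $n$ vertices and $dn$ edges contains, for some integer $h$ with $K^h\le n^\gamma$, a family of $K^h$ vertex-disjoint $r$-wired copies of $F$, all of one type and with at most $h$ vertices each. They can be found in time $O(n^{1+\gamma})$ and space $O(n)$, with constants depending on $F$, $r$, $K$ and $\gamma$.
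\end{lemma}
\begin{proof}
See Section~\ref{pf:wire}.
\end{proof}

The proof uses nested breadth first searches, following Kostochka and Pyber (1988). Paths and cycles of adjustable length appear in Verstra\"ete (2000) and Liu and Montgomery (2023). The next lemma, a relative of Prony's method, supplies the coefficients.

\begin{lemma}\label{lem:filter}
For each $\tau\in(0,1]$ there are $r$ and $A\ge1$ such that the following holds. Let $x$ and $x'$ be nonnegative sequences, each with sum at most $1$, let $u\in[\tau,1]$, and let $k\ge0$ be an integer. Then there are $t\in[u,u+\tau]$ and a real polynomial $P(z)=\sum_{i=0}^{r-1}c_iz^{k+i}$, with $P(0)=0$ and $\sum_i|c_i|\le A^{k+1}$, such that every entry $z$ of $x$ or $x'$ satisfies
$$P(z)=1\ \text{ if $z>t$},\qquad |P(z)|\le z/4\ \text{ if $z\le t$}.$$
\end{lemma}
\begin{proof}
See Section~\ref{pf:filter}.
\end{proof}

\section{Conclusion}\label{sec:conc}

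Interaction can be distinguished from error without replication exactly when the cycles of the pattern survive every fixed rate of thinning. When the average row and column sizes diverge, the interaction variance and the joint distribution can be estimated as well.

These results establish what is possible. Our constants are far too large to recommend the procedures as they stand, and we report no experiments. The exponent in Corollary~\ref{cor} is surely not sharp. The consistency in Theorem~\ref{thm:var} is pointwise in $f$, with an error that depends on how fast the singular values decay.

We have not found a necessary and sufficient condition for estimating $\ssab$. It must be stronger than $p_*\to0$. To see this, observe disjoint $2\times2$ blocks of $\pm1$ data. Let the cell mean be either $u_iv_j/2$ or $2^{-5/4}(u_iv_j+u_i'v_j')$, with independent random signs $u_i,u_i',v_j,v_j'$. In both models the product over a block has mean $1/16$ and all smaller products have mean zero. The data have the same distribution, but the values of $\ssab$ differ by a factor of $\sqrt2$.

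\subsection{Informative missingness}

Our arguments apply to a random pattern, conditionally on that pattern, if it is independent of the array. They do not apply when people choose the items they expect to like. A rejection could then be caused by the selection, and further assumptions would be needed to attribute it to interaction.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:T}}\label{pf:T}

The $k$ cells in $W_J$ are distinct, so integrating over the $\varepsilon_{ij}$ replaces each observation by its cell mean. Now consider a position that is not a hub. If it is not in $J$, then its two edges share a vertex, and integrating over that vertex composes the two kernels. If it is in $J$, then its two edges lie on different strands, and the two integrations are separate. That inserts $\Pi$ between the kernels. With hubs, the signed sum over $J$ therefore inserts $I-\Pi$ at every interior position, which gives~\eqref{eq:hub}.

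Without hubs, for $|J|\ne1$ the mean of $W_J$ is the trace of $(MM^*)^{k/2}$ with $\Pi$ inserted at the positions in $J$. Inserting $I-\Pi$ everywhere gives that trace the coefficient $(-1)^{|J|}$. Inserting $\Pi$ at one position and $I-\Pi$ at the others, and summing over the chosen position, gives it the coefficient $|J|(-1)^{|J|-1}$. These add up to the coefficient in~\eqref{eq:T}. The first insertion yields $\sum_l\lambda_l^k$. The others yield the remaining terms of~\eqref{eq:nohub}, because $(I-\Pi)M1=a$ and $(I-\Pi)M^*1=b$.

Number the cells in $W_J$ by their order along a strand. Cycles have even length, so the odd numbered cells are vertex-disjoint and hence independent. So are the even numbered ones. By Cauchy--Schwarz, $\e(W_J^2)\le L^{2k}$. Thus $\e(T^2)\le(k2^kL^k)^2\le(4L)^{2k}$. Given the hubs, the blocks are IID, and there are at least $K^k/(2k)\ge(K/2)^k$ of them. The variance bound follows. \qed

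\subsection{Proof of Theorem~\ref{thm:structure}}\label{pf:structure}

\subsubsection*{The search}

For each $k\le R+C$, greedily build a maximal family of vertex-disjoint cycles of length at most $k$. For each vertex $u$, do the same for cycles through $u$ that are otherwise disjoint. For each pair $u\ne v$, do the same for internally disjoint paths from $u$ to $v$ with lengths between $2$ and $k$. Each greedy step is a shortest path or shortest cycle computation.

If some family has $K^{2k}\ge kK^k$ members, then $K^k$ of them have the same length, so it contains a $K$-bundle. If that bundle has no hub, we are in case (a). Otherwise record it, delete its hubs from the graph and start again. Once $K$ bundles are recorded we are in case (b).

It remains to consider a search that stops earlier, with at most $2K$ vertices deleted. We work in the remaining graph and put $B=K^3$. The non-hub vertices of each maximal family number at most $kK^{2k}\le B^k$. By maximality they give sets of size at most $B^k$ as follows:
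\begin{itemize}
\item $X_k$ meets every cycle of length at most $k$;
\item $X_k(u,u)$ meets every cycle through $u$ of length at most $k$, at a vertex other than $u$;
\item for $u\ne v$, $X_k(u,v)$ meets the interior of every path from $u$ to $v$ with length between $2$ and $k$.
\end{itemize}
For $k>R+C$ we reuse the sets for $k=R+C$. Define the \emph{rank} of a vertex $x$ to be the least $k$ with $x\in X_k$, or $\infty$ if there is none. At most $B^k$ vertices have rank $k$, and
\begin{equation}\label{eq:rank}
\text{every cycle of length $\ell$ has a vertex of rank at most $\ell$.}
\end{equation}
Vertices of low rank are cheap to name, while vertices of high rank span no short cycle. We will describe a cycle by naming some of its low rank vertices and then filling in the stretches between them.

\subsubsection*{Counting stretches}

Call a path of length $s$ from $u$ to $v$, or a cycle if $u=v$, \emph{clean} if all of its interior vertices have rank above $2s$. We claim that
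\begin{equation}\label{eq:clean}
\text{there are at most $B^{8s}$ clean paths of length $s$ from $u$ to $v$.}
\end{equation}
This is trivial for $s=1$. For $s\ge2$, the path has an interior vertex $w\in X_s(u,v)$, at some position $j$. There are at most $sB^s$ choices of $w$ and $j$. Fix them, and consider the possible pieces from $w$ to $u$.

Remove the end $u$ from each piece. What is left are paths of length $j-1<s$ from $w$, through vertices of rank above $2s$. If their union had a cycle, it would have one of length at most $2j-1$, contrary to~\eqref{eq:rank}. So the union is a tree rooted at $w$. The pieces correspond to its leaves, all of which are adjacent to $u$.

Any two leaves, with the tree path between them and the vertex $u$, form a cycle through $u$ of length at most $2s$. Hence that tree path meets $X=X_{2s}(u,u)$. After $X$ is deleted, each component of the tree therefore holds at most one of the original leaves. Also, no tree vertex $x$ has more than $B^s$ children. Indeed, different children begin internally disjoint paths from $x$ to $u$ with lengths between $2$ and $s$, and each of those meets $X_s(x,u)$. So there are at most $1+|X|B^s$ components, and at most
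$$|X|+1+|X|B^s\le3B^{3s}$$
leaves. The same bound holds for the pieces from $w$ to $v$. The number of clean paths is thus at most $9sB^{7s}\le B^{8s}$, using $B\ge8$ and $s\ge2$. This proves~\eqref{eq:clean}.

\subsubsection*{Choosing the vertices to name}

Let $x_0,x_1,\dots,x_\ell=x_0$ be a cycle, and let $\rho_t$ be the rank of $x_t$. By~\eqref{eq:rank} we can start it so that $\rho_0\le\ell$. We will mark some positions, including $0$ and $\ell$, so that
\begin{equation}\label{eq:marks}
\sum_{\text{marked }t<\ell}\rho_t\le65\ell,\quad\text{and the path between consecutive marks is clean.}
\end{equation}

Take $q$ with $\ell<2^q\le2\ell$, and set $\rho_t=\infty$ for $t>\ell$. Call a dyadic subinterval $I$ of $\{0,\dots,2^q-1\}$ \emph{occupied} if some $t\in I$ has $\rho_t\le8|I|$. The whole interval is occupied, and so is the parent of any occupied interval. The maximal unoccupied intervals and the occupied singletons form a partition.

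Mark $0$, $\ell$ and every occupied singleton. For each maximal unoccupied interval $I$, also mark
\begin{enumerate}
\item[(1)] one position in the parent of $I$ with rank at most $16|I|$, and
\item[(2)] on each side of $I$, the nearest position with rank at most $8|I|$, if there is one.
\end{enumerate}
Each part $I$ of the partition contributes total rank at most $32|I|$. The sum in~\eqref{eq:marks} is thus at most $32\cdot2^q+\ell\le65\ell$.

Now take consecutive marks at distance $s\ge2$, and let $y$ be their midpoint, rounded down. Since $y$ is unmarked, it lies in a maximal unoccupied interval $I$. By rule (1), the parent of $I$ contains a mark as well as $y$. Hence $2|I|\ge\lfloor s/2\rfloor+1$, and so $8|I|>2s$. Suppose that a position $t$ strictly between the two marks had $\rho_t\le2s$. Then $t\notin I$, because $I$ is unoccupied. Rule (2) would then have marked $t$ or a position between $t$ and $I$. That contradicts the marks being consecutive, and~\eqref{eq:marks} is proved.

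\subsubsection*{Counting cycles}

A cycle of length $\ell$ is determined by four choices. There are at most $2^\ell$ choices for the marked positions. There are at most $2^{65\ell}$ for their ranks, which are positive integers with sum at most $65\ell$. There are at most $B^{65\ell}$ for the vertices having those ranks. By~\eqref{eq:clean} there are at most $B^{8\ell}$ for the paths between them. The product is $2^{66\ell}K^{219\ell}\le K^{285\ell}$, which gives (c).

In case (c), a cycle that survives thinning either uses a deleted vertex or is among those just counted. So $\cyc(p)\le2Kp+\sum_{\ell\ge4}(K^{285}p)^\ell$, which is below $1/2$ at $p=K^{-300}$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{pf:power}

We may assume $32L^2\le K^{3/4}$, since otherwise the bounds exceed $1$. By Lemma~\ref{lem:T} and Chebyshev's inequality, a bundle of length $k\ge2$ has
$$\Pr\bigl(|\bar T-\theta|>K^{-k/8}\bigr)\le(32L^2K^{-3/4})^k\le1024L^4K^{-3/2}.$$
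There are at most $K$ bundles. Outside an event of probability $1024L^4K^{-1/2}$, they all have $|\bar T-\theta|\le K^{-k/8}$, and we say that the statistics are accurate. If $\lambda=0$, accurate statistics do not reject.

Suppose that $\lambda\ge2K^{-1/8}$. In case (a), $\theta\ge\lambda^k\ge16K^{-k/8}$, so accurate statistics reject. For case (b), take unit vectors with $G\psi=\lambda\varphi$ and $G^*\varphi=\lambda\psi$. Both integrate to zero. Put $\xi_u=\varphi(\alpha_u)$ for a row and $\xi_u=\psi(\beta_u)$ for a column. Then $\e(\xi_um_u)$ equals $\lambda\psi$ for a row and $\lambda\varphi$ for a column. We use the Paley--Zygmund inequality $\Pr(V>\e(V)/2)\ge\e(V)^2/(4\e(V^2))$ for $V\ge0$.

\emph{One hub.} Say that $u$ is a row. The operator in~\eqref{eq:hub} is positive semidefinite, and
$$\lambda^{k-2}\bigl(\langle b,\psi\rangle+\lambda\xi_u\bigr)^2\le\theta\le\lambda^{k-2}\|m_u\|^2.$$
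So $\e(\theta)\ge\lambda^k$ and $\e(\theta^2)\le\lambda^{2k-4}L^4$. Hence $\Pr(\theta>\lambda^k/2)\ge(\lambda/L)^4/4$.

\emph{Two hubs and $k\ge3$.} The hubs are independent, so $\e(\theta\xi_u\xi_v)=\lambda^k$ and therefore $\e(\theta^2)\ge\lambda^{2k}$. Also $|\theta|\le\lambda^{k-2}\|m_u\|\|m_v\|$, so $\e(\theta^4)\le\lambda^{4k-8}L^8$. Hence $\Pr(|\theta|>\lambda^k/2)\ge(\lambda/L)^8/4$.

\emph{Two hubs and $k=2$.} Pair up such bundles with hubs on the same side, leaving at most two unpaired. Let $\Delta$ be the difference of the two values of $\theta$ in a pair. As above, $\e(\theta\xi_u\xi_v)=\lambda^2$, and $\xi_u\xi_v$ has mean zero, so $\var(\theta)\ge\lambda^4$. Then $\e(\Delta^2)\ge2\lambda^4$ and $\e(\Delta^4)\le16L^8$. Hence $\Pr(|\Delta|>\lambda^2)\ge(\lambda/L)^8/16$.

Each of these events forces accurate statistics to reject. There are at least $(K-2)/2\ge K/4$ of them, each with probability at least $(\lambda/L)^8/16$. They are independent because they involve disjoint sets of hubs. So none occurs with probability at most $\exp(-K(\lambda/L)^8/64)$. \qed

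\subsection{Proof of Lemma~\ref{lem:wire}}\label{pf:wire}

Let $F$ have $w$ edges. A graph with at least $x$ edges per vertex has a nonempty subgraph of minimum degree at least $x$. It is found in linear time by repeatedly deleting vertices of smaller degree.

\subsubsection*{One layer}

Let $\kappa\ge2$, and let $H$ be bipartite with at most $n$ vertices and minimum degree $D\ge8\kappa$. Grow a breadth first tree from any root. Let $i$ be the first radius for which the ball of radius $i+1$ has at most $\kappa$ times as many vertices as the ball of radius $i$. Then $i\le\log_\kappa n$, and the larger ball spans at least $D/(2\kappa)$ edges per vertex.

Every edge joins two consecutive levels, and every vertex belongs to at most two such pairs of levels. So for some $j\le i$, levels $j$ and $j+1$ contain a subgraph $H'$ of minimum degree at least $D/(4\kappa)\ge2$. This forces $j\ge1$. Call the vertices of $H'$ at level $j$ the \emph{ports} of the tree. They are either all the rows of $H'$ or all its columns. The tree path from a port to the root, or to another port, meets $H'$ only in the ports at its ends.

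\subsubsection*{One copy}

Start from a graph with $d_1$ edges per vertex, where $d_1$ is large in terms of $F$, $r$ and $\kappa$. Pass to a subgraph $H_0$ of minimum degree at least $d_1$. Repeat the step above to get $H_0\supset H_1\supset\dots\supset H_{2w}$, where tree number $q$ is grown in $H_{q-1}$ and produces $H_q$. Choose the root of tree $2e$ to be a port of tree $2e-1$.

Place the vertices of $F$ in $H_{2w}$. Let edge number $e$ have ends $u$ and $v$. In $H_{2w}$ choose a path from $u$ through $2r$ new vertices. Alternate vertices of this path, $r$ of them, are ports of tree $2e$. Also choose a path from $v$ through one or two new vertices that ends at a port $v'$ of tree $2e-1$. All of these vertices can be chosen greedily and distinct, because $H_{2w}$ has large minimum degree.

Now go from $u$ to one of the $r$ ports, climb tree $2e$ to its root, follow tree $2e-1$ to $v'$, and continue to $v$. The climb has the same length from every port, so the $r$ routes have lengths increasing in steps of $2$. The vertices added by tree $q$ lie in $H_{q-1}\setminus H_q$. Hence the routes repeat no vertex, apart from $u=v$ for a loop, and routes for different edges have disjoint interiors. This is an $r$-wired copy, found in linear time. It has at most $h=\lceil c(1+\log_\kappa n)\rceil$ vertices, where $c$ depends only on $F$ and $r$.

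\subsubsection*{Many copies}

Fix one $r$-wired copy in some bipartite graph, and let it have $h_0$ vertices. Choose $t$ so that a complete $t\times t$ table contains $K^{h_0}$ disjoint replicas of it. Let $\gamma'=\min(\gamma,1/(t+2))$. Choose $\kappa$ so large that $h^{w+1}K^h\le n^{\gamma'}$ for all large $n$. Finally take $d\ge\max(2d_1,2t+4)$. Because $n\ge d$, we can make $n$ as large as needed by increasing $d$.

Extract copies one at a time, deleting their vertices, for as long as $dn/2$ edges remain. If we reach $h^wK^h$ copies, then $K^h$ of them have the same type and we are done.

Otherwise the deleted set $S$ has $|S|\le n^{\gamma'}$ and meets more than $dn/2$ edges. At most $n$ edges lie within $S$. At most $tn$ go to outside vertices having fewer than $t$ neighbors in $S$. So at least $n$ edges go to outside vertices having $t$ or more neighbors in $S$, and there are at least $n/|S|$ such vertices. Let each of them select $t$ of those neighbors. At least $n/|S|^{t+1}\ge t$ of them select the same set. That is a complete $t\times t$ table, and we use $h_0$ in place of $h$.

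In either case there are at most $n^\gamma$ steps, each taking linear time and space. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{pf:filter}

Fewer than $4/\tau$ entries of $x$ and $x'$ exceed $\tau/2$. Let $\omega$ be the monic polynomial having those entries as its roots. Choose $t\in[u,u+\tau]$ at distance at least $\tau^2/10$ from all of them. Let $\Gamma$ be the circle in $\mathbb C$ with diameter $[t,3]$. For an integer $k_0\ge1$, put
$$
Q(z)=\frac1{2\pi\mathrm i}\oint_\G\zeta^{-k-k_0}\,\frac{\omega(\zeta)-\omega(z)}{\omega(\zeta)(\zeta-z)}\,\mathrm d\zeta,
\qquad P(z)=z^{k+k_0}Q(z),
$$
with the integral taken counterclockwise around $\Gamma$. Then $Q$ is a real polynomial of degree below $4/\tau$. By Cauchy's formula, $P$ equals $1$ at the roots of $\omega$ above $t$, and $0$ at its other roots.

On $\Gamma$ we have $\tau\le|\zeta|\le3$, and $|\omega(\zeta)|$ is bounded below in terms of $\tau$. So the absolute values of the coefficients of $Q$ sum to at most $A_0\tau^{-k-k_0}$, where $A_0$ depends only on $\tau$. For $0\le z\le\tau/2$ this gives $|P(z)|\le A_0\tau^{-1}2^{1-k_0}z$, which is at most $z/4$ for a suitable $k_0=k_0(\tau)$. Take $r=k_0+\lceil4/\tau\rceil$ and $A=\max(1,A_0)\tau^{-k_0}$. \qed

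\subsection{Proof of Theorem~\ref{thm:var}}\label{pf:var}

Let $n=R+C$. Each observation shares a row or column with at most $n$ observations and is independent of each of the others. So the averages of $Y_{ij}$ and of $Y_{ij}^2$ have variance $O(n/N)\to0$.

Let row $i$ have $N_i$ observations with average $\bar Y_i$. Then
$$\e\Bigl(\sum_i\frac{N_i}N\bigl(\bar Y_i-\mu-a(\alpha_i)\bigr)^2\Bigr)\le\frac RN\var(Y_{ij})\to0.$$
The weights satisfy $N_i/N\le C/N\to0$, so $\sum_i(N_i/N)\bar Y_i^2\to\mu^2+\sigma_A^2$ in probability. Columns are treated in the same way. One pass thus gives consistent estimates of $\mu$, $\sigma_A^2$, $\sigma_B^2$ and $\e(Y_{ij}^2)$, essentially those of Gao and Owen (2016). It remains to estimate
$$\e(m^2)=\mu^2+\sigma_A^2+\sigma_B^2+\ssab=\e(Y_{ij}^2)-\sse.$$
This equals $\sum_lx_l$, where $x_1\ge x_2\ge\cdots$ are the squared singular values of $M$.

\subsubsection*{Estimating the $x_l$ when $L\le1$}

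Fix $\tau$, and take $r$ and $A$ from Lemma~\ref{lem:filter}. Let $K$ be large in terms of $\tau$. Apply Lemma~\ref{lem:wire} to a loop, with $\gamma=\tau$, using any $dn$ observations stored in a second pass. We get $K^h$ independent copies, each containing cycles of lengths $2k,2k+2,\dots,2k+2r-2$, where $4\le2k\le h$.

The product of the observations around a cycle of length $2s$ has mean $\mathrm{tr}((MM^*)^s)=\sum_lx_l^s$. Its variance is at most $1$, as in Section~\ref{pf:T}. Put $\eta=A^{-k-1}/10$. For $k\le s<k+r$, the averages over the copies are all within $\eta$ of these power sums, except with probability $rK^{-h}\eta^{-2}\le\tau$.

Consider all nonincreasing nonnegative sequences with sum at most $1$ and at most $10A^3$ nonzero entries, each a multiple of $\eta/(10A^3(k+r))$. There are $\exp(O(k))$ of these candidates, with a constant depending on $\tau$. That is at most $K^h\le n^\tau$ for large $K$. Dropping the $x_l$ below $1/(10A^3)$ changes each power sum by at most $(10A^3)^{1-k}\le\eta$. Rounding the others down changes it by at most $\eta$ more. So some candidate fits all $r$ averages to within $3\eta$. Let $\hat x$ be the candidate with the smallest maximum discrepancy. Its power sums are within $4\eta$ of those of $x$.

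We claim that $|\hat x_l-x_l|\le2\tau$ for every $l$. If not, apply Lemma~\ref{lem:filter} to $x$ and $\hat x$ with $u=\min(x_l,\hat x_l)+\tau$ for an offending $l$. The two sequences then have different numbers of entries above $t$. The entries at or below $t$ contribute a total of at most $1/2$ in absolute value, so
$$\Bigl|\sum_jP(x_j)-\sum_jP(\hat x_j)\Bigr|\ge\frac12.$$
But the left side is at most $4\eta A^{k+1}=2/5$. This proves the claim.

\subsubsection*{The general case}

Apply this procedure to $\tau^{1/8}Y_{ij}$, whose fourth moment is at most $1$ once $\tau$ is small. Estimate $\e(m^2)$ by $\tau^{-1/4}\sum_{l\le\tau^{-1/2}}\hat x_l$. With probability at least $1-\tau$, the error is at most
$$2\tau^{1/4}+\sum_{l>\tau^{-1/2}}x_l,$$
where the $x_l$ now refer to the unscaled data. Since $N\le n^2$, we have $n\to\infty$. Let $\tau\to0$ so slowly that $d$ and all constants in the time and space bounds stay below $\min(N/n,\log n)$. The error tends to zero and the costs are as stated. \qed

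\subsection{Proof of Theorem~\ref{thm:law}}\label{pf:law}

Number the cells of $F$ as $e=1,\dots,w$. Let $H_e(\alpha,\beta)$ be the conditional mean of $\phi_e(Y_{11})$ given $\alpha_1=\alpha$ and $\beta_1=\beta$. Then $|H_e|\le1$, so its squared singular values sum to at most $1$. For kernels $V_e$, let $\Phi(V)$ be the integral of $\prod_eV_e$ over the latent variables at the vertices of $F$. Our target is $\Phi(H)$.

Fix $\epsilon>0$. Choose $\tau_1,\dots,\tau_w\in(0,1]$ in turn, decreasing so fast that
\begin{equation}\label{eq:tele}
\sum_{e=1}^w2\tau_e^{1/2}\prod_{e'<e}\tau_{e'}^{-1/2}\le\epsilon.
\end{equation}
Let $r$ and $A$ be the largest of the constants that Lemma~\ref{lem:filter} gives for these $\tau_e$, and let $K$ be large. Once $N/(R+C)$ is large enough, Lemma~\ref{lem:wire} supplies $K^h$ disjoint $r$-wired copies of $F$ of one type, say $\ell_e=2k_e+1$.

An index $i\in\{0,\dots,r-1\}^w$ selects one path for each edge. Multiply $\phi_e(Y)$ over all cells on the path selected for $e$, and then over $e$. This product lies in $[-1,1]$, and its mean is
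$$\nu_i=\Phi\bigl((H_e(H_e^*H_e)^{k_e+i_e})_{e\le w}\bigr).$$
Let $\hat\nu_i$ be its average over the copies. Except with probability $r^wK^{-h/2}$, we have $|\hat\nu_i-\nu_i|<K^{-h/4}$ for all $i$. Call a model \emph{compatible} if its own means satisfy these inequalities. Let $\hat\Phi$ be the supremum of $\Phi$ over the compatible models, or $0$ if there are none. It suffices to show that any two compatible models have values of $\Phi$ within $3\epsilon$.

For each $e$, apply Lemma~\ref{lem:filter} with $u=\tau=\tau_e$ and $k=k_e$ to the squared singular values of $H_e$ in the two models. This gives one polynomial $P_e$ that serves both. In either model put $\tilde H_e=H_eP_e(H_e^*H_e)$. Writing $z$ for a squared singular value, and using $t\le2\tau_e$,
$$\|H_e-\tilde H_e\|_{\mathrm{op}}=\sup_z\sqrt z\,|1-P_e(z)|\le2\tau_e^{1/2}.$$
Since $P_e(0)=0$, we can also write $\tilde H_e(\alpha,\beta)=\langle H_e(\alpha,\cdot),S_eH_e(\cdot,\beta)\rangle$ for an operator $S_e$ of norm $\sup_{z>0}|P_e(z)|/\sqrt z\le\tau_e^{-1/2}$. So $|\tilde H_e|\le\tau_e^{-1/2}$ pointwise.

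Replace $H_e$ by $\tilde H_e$ for $e=1,\dots,w$ in turn, as in the counting lemma for graph limits (Lov\'asz, 2012). At step $e$, fix the latent variables at all vertices except the two ends of $e$. No other edge joins those ends. The other factors therefore split into a function of $\alpha$ and a function of $\beta$, whose sup norms have product at most $\prod_{e'<e}\tau_{e'}^{-1/2}$. The change in $\Phi$ is at most that product times $\|H_e-\tilde H_e\|_{\mathrm{op}}$. By~\eqref{eq:tele}, $|\Phi(H)-\Phi(\tilde H)|\le\epsilon$ in each model.

Finally, $\Phi(\tilde H)$ is a linear combination of the $\nu_i$. Its coefficients are the same in both models, and their absolute values sum to at most $\prod_eA^{k_e+1}\le A^{wh}$. So the two values of $\Phi(\tilde H)$ differ by at most $2A^{wh}K^{-h/4}$. For large $K$, both this and the failure probability are below $\epsilon$. No choice above depended on $f$, and letting $\epsilon\to0$ slowly completes the proof. \qed

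\section*{References}
\small
\begin{description}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.
\item Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11.
\item Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39.
\item Bollob\'as, B. and Thomason, A. (1987). Threshold functions. \emph{Combinatorica} 7.
\item Borgs, C., Chayes, J. T., Cohn, H. and Ganguly, S. (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. \emph{Ann. Statist.} 49.
\item Chatterjee, S. (2020). A deterministic theory of low rank matrix completion. \emph{IEEE Trans. Inform. Theory} 66.
\item \emph{Complementarities in sparse two-sided interaction models} (2025). arXiv:2510.22884.
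\item Erd\H os, P. and P\'osa, L. (1965). On independent circuits contained in a graph. \emph{Canad. J. Math.} 17.
\item Erd\H os, P. and Sachs, H. (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle} 12.
\item Gao, K. and Owen, A. B. (2016). Efficient moment calculations for variance components in large unbalanced crossed random effects models. arXiv:1602.00346.
\item G\"obel, A., Pappik, M. and Schiller, L. (2026). Information-theoretic thresholds for bipartite latent-space graphs under noisy observations. arXiv:2602.11129.
\item Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.
\item Jin, J., Ke, Z. T. and Luo, S. (2021). Optimal adaptivity of signed-polygon statistics for network testing. \emph{Ann. Statist.} 49.
\item Johnson, D. E. and Graybill, F. A. (1972). An analysis of a two-way model with interaction and no replication. \emph{J. Amer. Statist. Assoc.} 67.
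\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45.
\item Kostochka, A. and Pyber, L. (1988). Small topological complete subgraphs of ``dense'' graphs. \emph{Combinatorica} 8.
\item Liu, H. and Montgomery, R. (2023). A solution to Erd\H os and Hajnal's odd cycle problem. \emph{J. Amer. Math. Soc.} 36.
\item Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.
\item Lyu, Z., Sisson, S. A. and Welsh, A. H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. arXiv:2401.06446.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.
\item Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.
\item Park, J. and Pham, H. T. (2024). A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.} 37.
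\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.
\item Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. \emph{Proc. COLT}.
\item Tukey, J. W. (1949). One degree of freedom for non-additivity. \emph{Biometrics} 5.
\item Verstra\"ete, J. (2000). On arithmetic progressions of cycle lengths in graphs. \emph{Combin. Probab. Comput.} 9.
\end{description}

\end{document}
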